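# The Multisecretary Problem with Gaps: Exact Regret Asymptotics and Policies That Attain Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multisecretary problem, up to $B$ of $T$ candidates with i.i.d. abilities are hired online, and regret is the expected shortfall from the best selection in hindsight. For clustered distributions with gaps in their support, Besbes, Kanoria and Kumar bounded the regret of their Conservativeness with respect to Gaps (CwG) policy, and Zhang recently proved lower bounds of matching order. We determine the regret asymptotically. First, for every clustered distribution with a gap and every budget, we show that the optimal regret equals the expected cost of an explicit deterministic schedule, up to an error that is smaller than the CwG bound by a factor $\sqrt{\log T}$. A policy that adds a budget reserve to CwG attains this value, and the leading constants follow in closed form. Second, for regular densities bounded above and below, we find every term of the optimal regret that exceeds order $\log T$, uniformly in the budget. At the worst budget the regret is an explicit multiple of

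$$\tfrac1{16}\log^2T+0.552\ldots(\log T)^{4/3}-\tfrac14\log T\log\log T+O(\log T).$$

Thresholds given by ratios of Hermite polynomials attain this expansion. At the critical budget, CwG has asymptotically at least twice the optimal regret, however its radius is tuned.

## 1. Introduction

Many allocation problems require a fixed stock to be committed to requests before later requests are seen. The multisecretary problem is the basic model of this kind. Its difficulty depends on the distribution of abilities, and gaps in the support play a special role. If the hindsight threshold can fall on either side of a gap, the decision maker risks hiring candidates below the gap and later turning away candidates above it.

Besbes et al. (2022) studied this effect for $(\beta,\varepsilon_0,\delta)$-clustered distributions, where $\beta$ measures how thin the mass near a gap may be. Their CwG policy moves the certainty equivalent (CE) threshold onto a gap whenever the two are close. For $\delta=0$, their main theorem bounds its regret by $O(\log^2T)$ when $\beta=0$, and by

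$$O\big(T^{\frac12-\frac1{2(1+\beta)}}(\log T)^{\frac12+\frac1{2(1+\beta)}}\big)$$

when $\beta>0$. Zhang (2026a) showed that neither order can be lowered.

These results do not give the size of the regret on a given instance, and they cannot separate policies whose regrets have the same order. We therefore ask: *(i) What is the optimal regret as a function of the distribution and the budget? (ii) Is conservativeness with respect to gaps enough to attain it? (iii) What does a gap cost beyond the leading term?*

Our contributions answer these questions in turn.

*(i) A formula for the regret.* We define an explicit function $\Psi_T$, the cost of spending a budget surplus later than one would like. No policy has regret below the expectation of $\Psi_T$, up to a lower-order error (Theorem 1). This holds for every clustered distribution with a gap and every budget.

*(ii) A matching policy.* CwG with a reserve meets the lower bound up to the same error (Theorem 2). For $\beta>0$ this gives the exact worst-case constant and a worst budget. It also shows that the critical budget has a smaller logarithmic exponent than the worst one (Corollary 1). For $\beta=0$, we show that CwG alone loses a factor of at least two (Proposition 1).

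*(iii) The full cost of a gap.* For regular bounded densities, we compute the optimal regret up to $O(\log T)$, which is its order when there is no gap (Theorem 3). For the uniform distribution on $[0,\frac14]\cup[\frac34,1]$, the known order $\Theta(\log^2T)$ becomes

$$\mathrm{Regret}(\lfloor T/2\rfloor,T)=\frac{\log^2T}{128}+\frac{3\mathfrak a}{2^{20/3}}(\log T)^{4/3}-\frac3{64}\log T\log\log T+O(\log T),\tag{1}$$

where $-\mathfrak a=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.

### 1.1. Related Literature

Regret is bounded for finitely supported distributions (Arlotto and Gurvich 2019). It is logarithmic for densities bounded above and below on an interval (Lueker 1998, Bray 2019). The clustered class and the CwG principle are due to Besbes et al. (2022), and both of our policies build on that principle. Jiang et al. (2025) use a related rule to obtain $O(\log^2T)$ regret in network revenue management. Zhang (2026b) treats random consumption.

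The closest lower bounds are those of Zhang (2026a). That paper treats two separated uniform distributions at the critical budget, and vanishing densities at budgets shifted by order $\sqrt{T\log T}$. It identifies moderate deviations of the hindsight threshold as the source of the extra logarithms. Our bounds rest on the same mechanism. The potential in our proof of Theorem 3 plays the role of Zhang's Bellman certificates, and of the Bellman inequalities of Vera et al. (2021). It is accurate enough to serve in both directions.

We also use the compensated coupling of Vera and Banerjee (2021). Our schedules are taut strings, a classical device in convex production planning (Modigliani and Hohn 1955, Veinott 1971). Section 5.3 credits the work on conditioned Brownian motion behind the Hermite policy.

**Organization of the paper.** Section 2 sets up the model, and Section 3 gives the lower bound. Section 4 gives the matching policy. Section 5 presents the three-term expansion, and Section 6 concludes. The proofs are in the appendix.

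## 2. Model

Abilities are i.i.d. from a known distribution $F$ on $[0,1]$, and $B\in\{0,\dots,T\}$. We index periods by the number $n=T,\dots,1$ of candidates remaining. Candidate $n$ has ability $v(U_n)$, where $v(u)=F^{-1}(1-u)$ and the *ranks* $U_n$ are independent and uniform on $[0,1]$. By randomizing at atoms, we may assume that ranks are observed.

Each candidate is hired or rejected irrevocably. $\mathrm{Regret}(B,T;\pi)$ is the expected sum of the $B$ largest abilities minus the expected sum hired by the online policy $\pi$. Its minimum over $\pi$ is $\mathrm{Regret}(B,T)$.

Let $b_n$ be the budget at the start of period $n$. A *threshold policy* chooses $r_n\in[0,1]$ from the past and hires if $U_n<r_n$, with $r_n=0$ when $b_n=0$. The CE policy uses $r_n=b_n/n$. A threshold policy is *full* if $r_n=1$ whenever $b_n=n$, so that it hires exactly $B$ candidates.

Making a policy full cannot lower its reward. By backward induction, some full threshold policy is optimal. We consider only such policies from now on.

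## 3. Fundamental Limits at Every Budget

### 3.1. Clustered Distributions

Fix $\beta\ge0$, $\varepsilon_0\in(0,1]$ and $\delta\in[0,1]$. Put $\gamma=1/(1+\beta)$ and $\omega(x)=x^\gamma+\delta$.

**Definition 1 (Besbes et al. 2022).** $F$ is *$(\beta,\varepsilon_0,\delta)$-clustered* if $[0,1)$ splits into intervals $[p_{i-1},p_i)$ of length at least $\varepsilon_0$, on each of which $|v(u)-v(u')|\le L_0|u-u'|^\gamma+\delta$ for a constant $L_0$.

A *gap* is an interior breakpoint $p$ with $g_p=v(p-)-v(p)>0$. We assume throughout that there is at least one. Set $\sigma_p^2=p(1-p)$.

Removing the gaps leaves the nonincreasing function $\bar v=v-\sum_pg_p\mathbf 1_{[0,p)}$, which we extend by constants to $\mathbb R$. Define

$$\phi_p'(u)=\bar v(p)-\bar v(p+u),\qquad \phi_p(u)=\int_0^u\phi_p'(t)\,dt.$$

Then $\phi_p$ is convex and nonnegative, $|\phi'_p|\le1$, and $|\phi_p'(u)-\phi_p'(u')|\le C\omega(|u-u'|)$. It is the within-cluster cost of using the threshold $p+u$ for one period.

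The *focal gap* is a gap nearest to $B/T$. We call it $p$ and drop its subscript. A candidate is *strong* if $U_n<p$ and *weak* otherwise. Write

$$X_n=b_n-np,\qquad Z_n=\frac{X_n}{\sigma\sqrt n},\qquad u_n=r_n-p,\qquad S=B-\#\{\text{strong candidates}\}.$$

Thus $X_n$ is the current budget surplus and $S$ is the surplus in hindsight.

Theorems 1 and 2 need nothing more. For closed forms we use one of two assumptions.

**Assumption 1 (Power-law edges).** $\beta>0$ and $\delta=0$. At each gap, $\phi_p'(\pm x)\sim\pm a_p^\pm x^\gamma$ as $x\downarrow0$, with $a_p^\pm>0$.

**Assumption 2 (Regular bounded density).** $\beta=\delta=0$, and $|\bar v(u)-\bar v(u')|\asymp|u-u'|$ on $[0,1]$. At each gap, $\phi_p'(\pm x)=\pm a_p^\pm x+O(x^{1+\alpha})$ as $x\downarrow0$, for some $\alpha\in(0,1]$.

Assumption 2 holds if the density is bounded above and below on each cluster and is Hölder continuous at the edges of the gaps. In that case $1/a_p^+$ and $1/a_p^-$ are the densities just below and just above the gap. We write $a(z)=a^+$ for $z\ge0$ and $a(z)=a^-$ for $z<0$.

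Constants $c,C$ and implied constants may depend on $\beta,\varepsilon_0,L_0$ and on the positions and lengths of the gaps. They never depend on $B$, $T$ or $\delta$. Under Assumption 1 or 2 they may depend on $F$.

### 3.2. The Cost of Spending a Surplus Late

Let $\eta=\varepsilon_0/8$ and $f_0=0$. For $n\ge1$, put

$$\ell_n=1+\min\{\gamma\log n,\ 2\log(1/\delta)\},\qquad f_n=\min\{\eta n,\ \sigma\sqrt{n\ell_n}\},\qquad d_n=f_n-f_{n-1}.$$

The concave sequence $f_n$ acts as a barrier. Ideally a surplus would be spent evenly over time. But once weak candidates have been hired, letting the surplus fall well below $f_n$ creates too large a risk of rejecting strong ones.

**Definition 2 (Schedule).** For a horizon $T$ and a surplus $s\ge0$, set

$$y_n=\begin{cases}\min(f_n,s)-\min(f_{n-1},s),& s\le f_T,\\ \max(d_n,y),& s>f_T,\end{cases}\qquad x_n=\sum_{k\le n}y_k,$$

where $y>d_T$ is determined by $x_T=s$. For $s<0$, negate the schedule of $-s$. Define

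$$J_T(s)=\sum_{n=1}^T\phi(y_n),\qquad \Psi_T(s)=J_T(s)-T\phi(s/T).$$

Here $y_n$ is the surplus spent in period $n$, and $x_n$ is the surplus held at its start. So $\Psi_T$ is the extra cost of this schedule over even spending.

With $\rho_n=\sqrt{\ell_n/n}$, define the two scales

$$R_T=\sum_{n\le T}\rho_n\,\omega(\rho_n),\qquad \mathcal E_T=\sum_{n\le T}n^{-1/2}\omega(\rho_n).$$

For $T\ge2$, summation gives

$$\mathcal E_T\le C\delta\sqrt T+C\begin{cases}T^{(1-\gamma)/2}(\log T)^{\gamma/2},&\beta>0,\\ (\log T)^{3/2},&\beta=0.\end{cases}\tag{2}$$

For fixed $\varepsilon_0$, the bound in Theorem 2 of Besbes et al. (2022) has the order of $\sqrt{\log T}$ times the right side of (2).

### 3.3. Lower Bound on Performance

**Theorem 1 (Lower bound).** *For every clustered distribution with a gap, and all $T$ and $B$,*

$$\mathrm{Regret}(B,T)\ge\mathbb E\,\Psi_T(S)-C\mathcal E_T.$$

Since $S$ is $B$ minus a $\mathrm{Binomial}(T,p)$ variable, the main term is an explicit finite sum. The proof weighs two options. A policy that respects the barrier pays at least the cost of the schedule, by convexity. A policy that breaks it with $n$ periods left saves $O(R_n)$ within the clusters, and loses more than that across the gap. Appendix B gives the details.

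## 4. Algorithmic Design for Asymptotically Optimal Performance

### 4.1. Moving the Threshold to the Gap Is Not Enough

Apart from a bounded number of final periods, CwG uses either the CE threshold or a gap. This restriction alone costs a factor of two.

**Proposition 1.** *Suppose Assumption 2 holds, there is one gap, and $B=pT+O(\sqrt T)$. If $\pi$ uses $r_n\in\{p,b_n/n\}$ in all but a bounded number of final periods, then*

$$\mathrm{Regret}(B,T;\pi)\ge(2-o(1))\,\mathrm{Regret}(B,T).$$

Intuitively, following the barrier requires spending at half the CE rate. Such a policy can do so only by alternating between the full rate and zero, which doubles a quadratic cost.

### 4.2. Conservativeness with a Reserve

The remedy is to set part of the budget aside before re-solving.

**Algorithm 1 (CwG with a reserve, CwG-R).**

1. *Wait.* Use $r_n=p$ until the first period $\tau$ with $|X_\tau|>f_\tau$. We describe the case $X_\tau>0$. In the other case, reverse the signs of $X_n$ and $u_n$ in Stage 2.
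2. *Release.* Compute the schedule $(y_n,x_n)$ for horizon $\tau$ and surplus $X_\tau$, and the reserves $c_n=x_n-ny_n$. As long as $n\ge2$, $X_n\ge f_n/2$ and $|X_n-x_n|\le\eta n$, use
$$u_n=\frac{X_n-c_n}{n}\,\mathbf 1\{X_n>f_n\}.$$
3. *Fall back.* From the first period $\tau'$ in which one of those conditions fails, use the CwG rule. That is, set $r_n=p'$ if some gap $p'$ has $|b_n/n-p'|\le\min(\eta,\sigma_{p'}\rho_n)$, and set $r_n=b_n/n$ otherwise.

The thresholds depend on $F$ only through $\beta,\varepsilon_0,\delta$ and the positions of the gaps.

#### 4.2.1. Performance Analysis

**Theorem 2 (Matching upper bound).** *For every clustered distribution with a gap, and all $T$ and $B$,*

$$\mathrm{Regret}(B,T;\text{CwG-R})\le\mathbb E\,\Psi_T(S)+C\mathcal E_T.$$

*Hence $\mathrm{Regret}(B,T)=\mathbb E\,\Psi_T(S)+O(\mathcal E_T)$, and CwG-R is within $O(\mathcal E_T)$ of the optimal online policy.*

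*Discussion of Theorem 2.* Since $\Psi_T\le CR_T$ and $R_T\le\sqrt{\ell_T}\,\mathcal E_T$, the theorem recovers the dependence on $T$ in the bound of Besbes et al. (2022). It also replaces their term $\delta\sqrt{T\log T}$ by $\delta\sqrt{T\ell_T}$. Its main content is that the upper and lower bounds share the same leading term.

There are two limitations. Unlike Besbes et al., we do not track the dependence on $\varepsilon_0$. Also, when $\mathbb E\Psi_T(S)=O(\mathcal E_T)$, as for budgets far from every gap, the theorem gives only an upper bound.

**Corollary 1 (Exact constants for $\beta>0$).** *Suppose Assumption 1 holds, and let $t_\beta=\sqrt{\gamma/2}\,(1+\gamma)^{-1/(2\gamma)}$.*

*(a) As $T\to\infty$,*

$$\max_B\mathrm{Regret}(B,T)\sim\frac{2}{\beta(1+\gamma)}\max_{p,\pm}\big\{a_p^\pm(t_\beta\sigma_p)^{1+\gamma}\big\}\;T^{\frac{1-\gamma}2}(\log T)^{\frac{1+\gamma}2}.$$

*For the maximizing gap and sign, $B=\lfloor pT\pm t_\beta\sigma_p\sqrt{T\log T}\rfloor$ attains this asymptotically.*

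*(b) If $(B-pT)/(\sigma\sqrt T)\to z\in\mathbb R$ for a gap $p$, and $W\sim N(z,1)$, then*

$$\mathrm{Regret}(B,T)\sim\frac{(\gamma/2)^\gamma\sigma^{1+\gamma}}{1-\gamma^2}\,\mathbb E\big[a(W)|W|^{1-\gamma}\big]\;T^{\frac{1-\gamma}2}(\log T)^{\gamma}.$$

*Discussion of Corollary 1.* For the bimodal example of Besbes et al. with $\beta=1$, we have $p=1/2$ and $a^\pm=\sqrt2/4$. Its worst-case regret is asymptotic to $T^{1/4}(\log T)^{3/4}/(18\sqrt3)$. Since $\gamma<(1+\gamma)/2$, part (b) shows that the lower bound of Zhang (2026a) for $\beta>0$ cannot be extended to the critical budget.

## 5. Beyond the Leading Term: The Hermite Policy

### 5.1. Algorithmic Description

Let $H_0=1$, $H_1=z$ and $H_{m+1}=zH_m-mH_{m-1}$ be the Hermite polynomials. Let $\xi_m$ be the largest zero of $H_m$. Define

$$w_m(z)=\frac{H_m(z)}{H_{m-1}(z)}\ \text{ for }|z|>\xi_m,\qquad w_m(z)=0\ \text{ otherwise},$$

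$$m_n(K)=\min\{m\ge1:\ \xi_m^2\ge\log n-2\log\log n+K\}.$$

**Algorithm 2 (Hermite policy with parameter $K$).** If $n\ge8$ and some gap $p'$ has $|b_n/n-p'|\le\eta$, use

$$r_n=p'+\frac{\sigma_{p'}}{\sqrt n}\;w_{m_n(K)}\Big(\frac{b_n-np'}{\sigma_{p'}\sqrt n}\Big).$$

Otherwise use $r_n=b_n/n$.

For a small surplus the threshold sits on the gap, as in CwG. As the surplus grows, the threshold moves continuously toward the CE threshold.

### 5.2. Performance Analysis

Let $\Phi$ be the standard normal distribution function. Put

$$\bar a=a^+\Phi(Z_T)+a^-\Phi(-Z_T),\qquad \zeta=\frac{(1+|Z_T|)^2}{\log T},\qquad T_\star=T\min(\zeta,1/\zeta),$$

$$\Upsilon(x)=\frac{\log^2x}{16}+\frac{3\mathfrak a}{2^{11/3}}(\log x)^{4/3}-\frac14\log x\log\log x.$$

**Theorem 3 (Three-term expansion).** *Under Assumption 2, as $T\to\infty$ and uniformly in $B$,*

$$\mathrm{Regret}(B,T)=\sigma^2\,\bar a\,\Upsilon(T_\star)+O(\log T).$$

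*For every sufficiently large constant $K$, the regret of the Hermite policy satisfies the same formula.*

*Discussion of Theorem 3.* The budget enters through the effective horizon $T_\star$ and the weight $\bar a$. There are three regimes.

- When $|Z_T|=\sqrt{\log T}+O(1)$, we have $T_\star\asymp T$. Thus $\max_B\mathrm{Regret}(B,T)=\max_{p,\pm}\{\sigma_p^2a_p^\pm\}\,\Upsilon(T)+O(\log T)$.
- At the critical budget $B=\lfloor pT\rfloor$, we have $T_\star\asymp T/\log T$. This changes the coefficient of $\log T\log\log T$ from $-\frac14$ to $-\frac38$. Taking $\sigma^2\bar a=1/8$ gives (1).
- When $B/T$ stays away from the gaps, $T_\star\asymp\log T$, and the regret is $O(\log T)$.

### 5.3. Connection to Prior Work

Under CE the surplus is a random walk bridge, and a quadratic cost for changing its drift is approximately a relative entropy. This suggests imitating a bridge conditioned to stay above a barrier.

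Hermite polynomials are classical in problems with square-root barriers (Breiman 1967, Shepp 1967; see also Gautié and Smith 2020). Ferrari and Spohn (2005) found Airy behavior above concave barriers, and Ott and Velenik (2025) study the analogous correction for random walks. This line of work explains the form of our policy, although our proof uses none of its theorems. Here the barrier is set by the cost of crossing the gap, and that cost determines the third term of $\Upsilon$.

## 6. Conclusion

The leading cost of a gap is the cost of postponing the use of a budget surplus. Computing it turns the known regret orders for clustered distributions into asymptotic equalities, and it shows how CwG should be modified. We leave open the constant for gapless distributions with $\beta>0$, the constant achieved by the simulation-based policy RAMS of Besbes et al. (2022), and the extension to several resources.

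## References

Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Besbes O, Kanoria Y, Kumar A (2022) Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Bray RL (2019) Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

Breiman L (1967) First exit times from a square root boundary. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*

DLMF. *NIST Digital Library of Mathematical Functions.*

Feller W (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Ferrari PL, Spohn H (2005) Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Ann. Probab.* 33(4).

Gautié T, Smith NR (2020) Constrained non-crossing Brownian motions, fermions and the Ferrari–Spohn distribution. arXiv:2011.12995.

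Jiang J, Ma W, Zhang J (2025) Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Oper. Res.*

Lueker GS (1998) Average-case analysis of off-line and on-line knapsack problems. *J. Algorithms* 29(2).

Modigliani F, Hohn FE (1955) Production planning over time and the nature of the expectation and planning horizon. *Econometrica* 23(1).

Ott S, Velenik Y (2025) Random walk conditioned to stay above a non-flat floor: Curvature effects. arXiv:2511.09280.

Shepp LA (1967) A first passage problem for the Wiener process. *Ann. Math. Statist.* 38(6).

Veinott AF (1971) Least $d$-majorized network flows with inventory and statistical applications. *Management Sci.* 17(9).

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67(3).

Vera A, Banerjee S, Gurvich I (2021) Online allocation and pricing: Constant regret via Bellman inequalities. *Oper. Res.* 69(3).

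Zhang J (2026a) Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

Zhang J (2026b) Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

# Appendix

Appendix A collects common tools. Appendices B, C and D prove Theorem 1, Theorem 2 and Corollary 1. Appendices E and F prove Theorem 3 and Proposition 1.

## A. Preliminaries and Helper Lemmas

Let $\mathcal F_n$ be the history before period $n$. Let $N_n$ be the number of strong candidates among the last $n$. With $\epsilon_n=\mathbf 1\{U_n<r_n\}-r_n$, we have $X_{n-1}=X_n-u_n-\epsilon_n$ and $X_0=0$. Put $S_n=\mathbb E[S\mid\mathcal F_n]$. Counting the decisions made before period $n$ gives

$$S_n-X_n=\#\{\text{weak hired so far}\}-\#\{\text{strong rejected so far}\}.\tag{3}$$

Write $\bar\Phi=1-\Phi$, and recall that $\bar\Phi(z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$. Cramér's moderate deviation theorem (Feller 1971, §XVI.7) gives, for all large $n$ and $0\le z\le n^{1/7}$,

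$$\tfrac12\bar\Phi(z)\le\mathbb P\big(\pm(N_n-np)\ge z\sigma\sqrt n\big)\le2\bar\Phi(z).\tag{4}$$

For any $\rho>0$ we have $\omega(x)\le(1+x/\rho)\omega(\rho)$. By Cauchy–Schwarz,

$$\mathbb E\big[|Y|\,\omega(|Y'|)\big]\le\|Y\|_2\,(1+\|Y'\|_2/\rho)\,\omega(\rho).\tag{5}$$

The symbol $\sum'_k$ denotes a sum over the powers of two $k\le T$.

**Lemma 1 (Scales).**

*(a) $\rho_n$ and $d_n$ are nonincreasing, $\eta\rho_n\le f_n/n\le\rho_n/2$, and $f_n/(2n)\le d_n\le f_n/n$.*

*(b) $\sqrt n\,\omega(\rho_n)\le\mathcal E_n\le R_n\le\sqrt{\ell_n}\,\mathcal E_n$, and $\sum'_k\sqrt k\,\omega(\rho_k)\le C\mathcal E_T$.*

*(c) $e^{-\ell_n/2}\asymp\omega(n^{-1/2})$, and $R_n\le C\ell_n^2\sqrt n\,e^{-\ell_n/2}$.*

*Proof.* (a) For $n\ge1$, $\sqrt{n\ell_n}$ is a geometric mean of concave functions, so it is concave. Concavity extends to $n=0$ because $\sqrt{2\ell_2}\le2$. Thus $f$ is concave, which gives the monotonicity claims and $d_n\le f_n/n$. The bounds on $f_n/n$ follow from $\eta\le\sigma\le1/2$ and $\rho_n\le1$. Since $f_n/\sqrt n$ is nondecreasing, $d_n\ge f_n(1-\sqrt{1-1/n})\ge f_n/(2n)$.

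(b) The first chain follows from the monotonicity of $\rho_n$ and $\ell_n$. For the dyadic sum, the indices in $(k/2,k]$ contribute at least $\sqrt k\,\omega(\rho_k)/2$ to $\mathcal E_T$.

(c) The first claim follows from the definition of $\ell_n$. Next, $R_n\le\ell_n\sum_{j\le n}j^{-1/2}\omega(j^{-1/2})$. If $\gamma<1$, this sum is $O(\sqrt n\,\omega(n^{-1/2}))$. If $\gamma=1$, it is at most

$$1+\log n+2\delta\sqrt n\le\ell_n+4\delta\sqrt n\le4\ell_n\sqrt n\,\omega(n^{-1/2}).\qquad\square$$

**Lemma 2 (Schedules).** *The following hold for $s\ge0$ and $n\le T$, and symmetrically for $s\le0$.*

*(a) $y_n$ is nonnegative and nonincreasing, and $0\le s/T-y_T\le\rho_T$. If $y_n>y_{n'}$ for some $n'>n$, then $y_n\le d_n$ and $x_n\le\min(f_n,s)$.*

*(b) If $s>f_T$, then $x_n\ge f_n$ and $0\le x_n-ny_n\le f_n/2$.*

*(c) $\Psi_T$ is nonnegative, is at most $CR_n$ on $[0,f_n]$, and is nonincreasing on $[f_T,\infty)$.*

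*(d) If $s\ge f_n$, then for every real $s'$,*

$$\Psi_T(s)\le\Psi_T(s')+C\omega(\rho_n)|s-s'|+CR_n\mathbf 1\{|s-s'|>f_n/2\}.$$

*Proof.* If $s\le f_T$, then $y_k\le d_k$ for all $k$, and (a) follows from concavity. If $s>f_T$, then $y_k\ge d_k$ for all $k$, and

$$x_n-ny_n=\sum_{k\le n}(d_k-y_n)^+\le f_n-nd_n\le f_n/2.$$

Moreover, $y_n>y_{n'}$ forces $y_k=d_k$ for all $k\le n$. This proves (a) and (b).

Jensen's inequality gives $\Psi_T\ge0$. On $[0,f_n]$ we have $\Psi_T\le\sum_{k\le n}\phi(d_k)\le CR_n$. For almost every $s>f_T$,

$$\Psi_T'(s)=\phi'(y)-\phi'(s/T)\in[-C\omega(\rho_T),0].$$

This proves (c).

For almost every $s\in(f_{k-1},f_k)$ with $k\le T$, we have $|\Psi_T'(s)|=|\phi'(s-f_{k-1})-\phi'(s/T)|\le C\omega(\rho_k)$. If $s\ge f_n/2$, then $k\ge n/4$ because $f_k/\sqrt k$ is nondecreasing, and so $\rho_k\le2\rho_n$. Hence $\Psi_T$ is $C\omega(\rho_n)$-Lipschitz on $[f_n/2,\infty)$. This gives (d) for $s'\ge f_n/2$. For $s'<f_n/2$, compare $\Psi_T(s)$ with $\Psi_T(f_n)$ and use (c). $\square$

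For a bounded nonincreasing function $h$, let $\mathrm{Reg}[h]$ be the regret of the given policy when rank $u$ earns $h(u)$. By linearity, the actual regret is

$$\mathrm{Reg}[\bar v]+\sum_{p'}g_{p'}\mathrm{Reg}[\mathbf 1_{[0,p')}],$$

and every term is nonnegative. Part (a) of the next lemma is the compensated coupling of Vera and Banerjee (2021).

**Lemma 3 (Regret accounting).** *The following hold for any gap $p$, focal or not.*

*(a) $\mathrm{Reg}[h]=\mathbb E\sum_n\partial\mathcal R_n[h]$. Here $\partial\mathcal R_n[h]=0$ if $b_n\in\{0,n\}$. Otherwise, with $Q$ the $b_n$-th smallest of $U_{n-1},\dots,U_1$,*

$$\partial\mathcal R_n[h]=\mathbb E\Big[\int_{r_n}^Q(h(u)-h(Q))\,du\ \Big|\ \mathcal F_n\Big].$$

*(b) Let $A$ count the weak candidates hired and $A'$ the strong candidates rejected. Then $\mathrm{Reg}[\mathbf 1_{[0,p)}]=\mathbb E\min(A,A')$, and*

$$\partial\mathcal R_n[\mathbf 1_{[0,p)}]=u_n^+\,\mathbb P(N_{n-1}\ge b_n\mid\mathcal F_n)+u_n^-\,\mathbb P(N_{n-1}<b_n\mid\mathcal F_n).$$

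*(c) $\mathrm{Reg}[\bar v]=\mathbb E\sum_n\phi(u_n)-T\phi(X_T/T)+O(\sqrt T\,\omega(T^{-1/2}))$. The same holds with $T\,\mathbb E\phi(S/T)$ in place of $T\phi(X_T/T)$.*

*Proof.* (a) Subtract from the hindsight value of the last $n$ periods both the reward in period $n$ and the hindsight value of what remains. The result is

$$(h(U_n)-h(Q))^+-(h(U_n)-h(Q))\mathbf 1\{U_n<r_n\}.$$

Integrate over $U_n$ and telescope.

(b) Hindsight hires $\min(B,N_T)$ strong candidates, while the policy hires $B-A=N_T-A'$. The second formula is (a) applied to $h=\mathbf 1_{[0,p)}$.

(c) Since $\mathbb E\sum_nu_n=X_T$, the quantity $\mathbb E\sum_n\phi(u_n)-T\phi(X_T/T)$ equals the fluid value $T\int_0^{B/T}\bar v$ minus the policy's expected $\bar v$-reward. It remains to compare the fluid and hindsight values, and we may assume $B\ge1$.

Subtract the constant $\bar v(B/T)$ from $\bar v$. The two values are then the expected sums over the ranks below $B/T$ and over the $B$ smallest ranks. These sums differ in $|\mathrm{Binomial}(T,B/T)-B|$ terms. Each term is at most $C\omega(|U_{(B)}-B/T|)$ in size, where $U_{(B)}$ is the $B$-th smallest rank. Now apply (5) with $\rho=T^{-1/2}$.

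For the last claim, expand $\phi$ at $X_T/T=\mathbb ES/T$ and apply (5) again. $\square$

## B. Proof of Theorem 1

Fix a policy. Call period $n\ge1$ a *violation* if

$$X_n<\min(S_n,f_n)-\sqrt n\qquad\text{or}\qquad X_n>\max(S_n,-f_n)+\sqrt n.$$

Let $\nu$ be the first violation in time, that is, the largest such $n$. Put $\nu=0$ if there is none, and $R_0=0$. Since $X_T=S_T$, we have $\nu<T$.

**Step 1: Violations are expensive.** Suppose $\nu=n$ is large and the violation is of the first kind. The second kind is symmetric. By (3), $A\ge\sqrt n$. If also $N_n-np\ge f_n-\sqrt n/2$, then $A'\ge N_n-b_n\ge\sqrt n/2$. Since $\sigma\le1/2$, (4) and Lemma 1(c) give

$$\mathbb E[\min(A,A')\mid\mathcal F_n]\ge\frac{\sqrt n}4\,\bar\Phi(\sqrt{\ell_n}-1)\ge c\,e^{\sqrt{\ell_n}}\,\ell_n^{-5/2}R_n.$$

Fix any constant $K'$. The right side exceeds $K'R_n/g$ once $\ell_n$ exceeds a suitable constant, which also forces $n$ to be large. If $\ell_n$ is below that constant, then $R_n\le C\mathcal E_T$ by Lemma 1(b). Hence

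$$g\,\mathrm{Reg}[\mathbf 1_{[0,p)}]\ge K'\,\mathbb ER_\nu-C_{K'}\mathcal E_T.\tag{6}$$

**Step 2: A pathwise inequality.** Let $(y_n,x_n)$ be the schedule for the realized surplus $S$. Put

$$\Xi_n=\sum_{k\le n}u_k,\qquad \Delta_n=\sqrt n+|\Xi_n-X_n|+|S_n-S|.$$

Suppose $S\ge0$. Let $\theta_n=\phi'(y_{\max(n,\nu+1)})$, which is nonnegative and nonincreasing. We claim that

$$\phi(u_n)\ge\phi(y_n)+\theta_n(u_n-y_n)-\phi(d_n)\mathbf 1\{n\le\nu\}.$$

This follows from convexity unless $n\le\nu$ and $y_n>y_{\nu+1}$. In that case $\phi(y_n)\le\phi(d_n)$ by Lemma 2(a), and $\phi(u_n)\ge\theta_n(u_n-y_{\nu+1})\ge\theta_n(u_n-y_n)$. So the claim holds in all cases. Summing by parts,

$$\sum_n\phi(u_n)\ge J_T(S)+\phi'(y_T)(\Xi_T-S)+\sum_{n<T}(\theta_n-\theta_{n+1})(\Xi_n-x_n)-CR_\nu.$$

If $\theta_n>\theta_{n+1}$, then $n>\nu$ and $y_n>y_{n+1}$. Lemma 2(a) then gives $\theta_n\le C\omega(\rho_n)$ and $x_n\le\min(f_n,S)$. Since $n$ is not a violation, $\Xi_n-x_n\ge-\Delta_n$. The weights $\theta_n-\theta_{n+1}$ with $k\le n<2k$ therefore total at most $C\omega(\rho_k)$, and

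$$\sum_n\phi(u_n)\ge J_T(S)+\phi'(y_T)(\Xi_T-S)-C\sum\nolimits'_k\omega(\rho_k)\max_{n\le\min(2k,T)}\Delta_n-CR_\nu.\tag{7}$$

Reversing signs, and using the second kind of violation, proves (7) for $S<0$.

**Step 3: Expectations.** Both $X_n-\Xi_n=\sum_{j\le n}\epsilon_j$ and $S_n-S=N_n-np$ are sums of bounded martingale differences over the last $n$ periods. Write each as the sum over the last $\min(2k,T)$ periods minus an initial part of that sum. Doob's inequality then bounds the expected maximum in (7) by $C\sqrt k$. By Lemma 1(b), the dyadic sum has expectation $O(\mathcal E_T)$.

Next, $\Xi_T-S$ has mean zero and $L^2$ norm $O(\sqrt T)$. By Lemma 2(a), $|y_T-X_T/T|\le\rho_T+|S-X_T|/T$. Subtracting the constant $\phi'(X_T/T)$ from $\phi'(y_T)$ and using (5), we get

$$\big|\mathbb E[\phi'(y_T)(\Xi_T-S)]\big|\le C\sqrt T\,\omega(\rho_T)\le C\mathcal E_T.$$

Lemma 3(c) now gives $\mathrm{Reg}[\bar v]\ge\mathbb E\Psi_T(S)-C\,\mathbb ER_\nu-C\mathcal E_T$. Add (6) with $K'$ equal to this $C$. $\square$

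## C. Proof of Theorem 2

Since $|X_1|\ge\varepsilon_0>f_1$, the waiting stage ends at some $\tau\ge1$. By (3), $X_\tau=S_\tau$. If $\tau<T$, then $|X_\tau|\le f_\tau+2$. We treat the case $X_\tau>0$, as the other is symmetric.

**Step 1: Feasibility and the cost of the gaps.** In Stage 2, Lemma 2(b) gives $0\le c_n\le f_n/2\le X_n$, so $p\le r_n\le b_n/n$. If $b_n=n$ in that stage, then $x_n/n>\eta\ge d_1$. The schedule is then constant, so $c_n=0$ and $r_n=1$. The other stages depart from CE only when $b_n/n$ is within $\eta$ of a gap. So the policy is feasible and full, and $|r_n-b_n/n|\le\eta$ always.

We claim that for $n\ge2/\eta$ and every gap $p'$, either $r_n=p'$ or

$$|b_n/n-p'|>\min(\eta,\sigma_{p'}\rho_n)\quad\text{and}\quad|r_n-b_n/n|\le|b_n/n-p'|.\tag{8}$$

Gaps are at least $8\eta$ apart, so this follows directly from the rules, except for non-focal gaps in Stage 2. There $x_n/n\le\max(X_\tau/\tau,\eta)$, and hence

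$$p\le b_n/n\le\max(B/T,\ p+2\eta)+\eta.$$

This range is at distance at least $3\eta$ from every non-focal gap, which proves the claim.

Suppose (8) holds and $n$ is large. Then $z=|b_n-np'|/(\sigma_{p'}\sqrt n)$ exceeds $\sqrt{\ell_n}$. Also $r_n-p'$ lies between $0$ and $2(b_n/n-p')$. By Lemma 3(b) and (4), the compensation for the gap $p'$ is at most

$$Cn^{-1/2}z\bar\Phi(z)+C\bar\Phi(n^{1/7})\le Cn^{-1/2}e^{-\ell_n/2}.$$

By Lemma 1(c), the gaps contribute $O(\mathcal E_T)$ in total.

**Step 2: Tracking the schedule.** In Steps 2 and 3 we condition on the history before period $\tau$. Let $M_n=(X_n-x_n)/n$ for $\tau'\le n\le\tau$, and let $M_n=M_{\tau'}$ for $n<\tau'$. Then $M_\tau=0$. For $n>\tau'$,

$$M_{n-1}-M_n=\frac{e_n-\epsilon_n}{n-1},\qquad e_n=y_n+M_n-u_n.$$

Call such a period a *pause* if $X_n\le f_n$. Outside pauses, $e_n=0$. In a pause, $e_n=(X_n-c_n)/n\in[0,\rho_n/2]$, and $M_n\le0$ because $x_n\ge f_n$. So $M_ne_n\le0$ in all cases. Set $e_n=0$ for $n\le\tau'$.

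For $|t|\le2$ we have $\cosh(x+t)\le\cosh x+t\sinh x+Ct^2\cosh x$. Fix $k\le\tau$ and apply this to $\sqrt k\,M_n$ for each $n>k$. The linear term has nonpositive conditional mean, so

$$\mathbb E\cosh(\sqrt k\,M_k)\le\prod_{n>k}\Big(1+\frac{Ck}{(n-1)^2}\Big)\le C.\tag{9}$$

In particular, $\|M_k\|_2\le C/\sqrt k$.

If $2\le k\le\tau'<2k$, then $|M_k|\ge f_{\tau'}/(2\tau')\ge c\rho_k$. By (9), this has probability at most $Ce^{-c\sqrt{\ell_k}}$. Using $R_{2k}\le2R_k$ and Lemma 1,

$$\mathbb ER_{\tau'}\le C\sum\nolimits'_ke^{-c\sqrt{\ell_k}}\,\ell_k^2\sqrt k\,\omega(k^{-1/2})\le C\mathcal E_T.\tag{10}$$

**Step 3: The cost within clusters.** In Stage 3, $|r_n-b_n/n|\le\rho_n$. The variable $Q$ of Lemma 3(a) has mean $b_n/n$ and variance at most $1/n$. By (5), $\partial\mathcal R_n[\bar v]\le C\rho_n\omega(\rho_n)$. Lemma 3(c), applied to the last $\tau'$ periods, and Jensen's inequality give

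$$\mathbb E\Big[\sum_{n\le\tau'}\phi(u_n)\ \Big|\ \mathcal F_{\tau'}\Big]\le\tau'\phi(X_{\tau'}/\tau')+CR_{\tau'}\le\sum_{n\le\tau'}\phi(y_n+M_n)+CR_{\tau'}.$$

In Stage 2, $u_n$ equals $0$ or $y_n+M_n$, so $\phi(u_n)\le\phi(y_n+M_n)$. For every $n\le\tau$, (5) gives

$$\mathbb E\phi(y_n+M_n)\le\phi(y_n)+\phi'(y_n)\,\mathbb EM_n+Cn^{-1/2}\omega(\rho_n).$$

We claim that the middle term is also at most $Cn^{-1/2}\omega(\rho_n)$. If $y_n\le\rho_n$, this follows from (9).

If $y_n>\rho_n$, then $y_n=y$. A pause at $k>n$ then requires $M_k\le f_k/k-y\le-y/2$, which has probability at most $C/(y\sqrt k)$. Hence

$$\mathbb EM_n=\sum_{k>n}\frac{\mathbb Ee_k}{k-1}\le\frac{C\rho_n}{y\sqrt n}.$$

Since $\phi'(y)\le C(y/\rho_n)\,\omega(\rho_n)$, the claim follows. The waiting stage has $u_n=0$. Together with (10), this proves

$$\mathbb E\sum_{n\le T}\phi(u_n)\le J_\tau(X_\tau)+C\mathcal E_T.$$

**Step 4: Passing from $X_\tau$ to $S$.** We now remove the conditioning. If $\tau<T$, then

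$$J_\tau(X_\tau)\le J_\tau(f_\tau)+2=J_T(f_\tau)+2\le J_T(X_\tau)+2.$$

The resulting bound is trivial if $\tau=T$. Since $X_\tau=\mathbb E[S\mid\mathcal F_\tau]$, Jensen's inequality gives $\mathbb E\phi(X_\tau/T)\le\mathbb E\phi(S/T)$. Lemma 3(c) therefore yields

$$\mathrm{Reg}[\bar v]\le\mathbb E\Psi_T(X_\tau)+C\mathcal E_T.$$

Apply Lemma 2(d) with $n=\tau$, $s=X_\tau$ and $s'=S$. The conditional variance of $S$ is at most $\tau$. By Chebyshev's inequality, the two error terms have conditional expectation at most

$$C\sqrt\tau\,\omega(\rho_\tau)+CR_\tau/\ell_\tau\le C\mathcal E_T.$$

Adding the cost of the gaps from Step 1 completes the proof. $\square$

## D. Proof of Corollary 1

Suppose $f_{k-1}<|s|\le f_k$ with $k\le T$. Lemma 2(c) gives $\Psi_T(s)\le CR_k\le Cf_k^{1-\gamma}\ell_k^\gamma$. By the monotonicity in that lemma, for all real $s$,

$$\Psi_T(s)\le C(1+|s|)^{1-\gamma}(\log T)^\gamma.\tag{11}$$

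Since $d_n\sim\frac\sigma2\sqrt{\gamma\log n/n}$, summation gives, as $k\to\infty$,

$$J_T(s)\sim\frac{a(s)}{1+\gamma}\cdot\frac{2k\,d_k^{1+\gamma}}{1-\gamma}\sim\frac{a(s)}{1-\gamma^2}\Big(\frac{\gamma\sigma^2\log k}2\Big)^\gamma|s|^{1-\gamma}.\tag{12}$$

(a) By (12), with (11) covering small $t$, we have uniformly in $t\in[0,1]$

$$\Psi_T(\pm tf_T)=\frac{a^\pm f_T^{1+\gamma}}{(1+\gamma)T^\gamma}\Big[\frac{2^{-\gamma}}{1-\gamma}t^{1-\gamma}-t^{1+\gamma}+o(1)\Big].$$

The function in brackets is maximized at $t_*=t_\beta/\sqrt\gamma<1$, where it equals $2t_*^{1+\gamma}/\beta$. By Lemma 2(c), values $|s|>f_T$ cannot make $\Psi_T$ larger. Theorem 2, applied to each possible focal gap, gives the upper bound. At the stated budget, $S/f_T\to\pm t_*$ in probability, so Theorem 1 gives the lower bound.

(b) Here $S/(\sigma\sqrt T)$ converges in distribution to $W$ and has bounded second moments. When $|s|\asymp\sqrt T$, we have $\log k\sim\log T$ in (12), and $T\phi(s/T)=O(T^{(1-\gamma)/2})$ is negligible. The bound (11) gives uniform integrability. So $\mathbb E\Psi_T(S)$ has the stated asymptotics. By (2), $\mathcal E_T$ is of smaller order. $\square$

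## E. Proof of Theorem 3

### E.1. Proof Outline

We build a family of potentials that solve the Bellman equation up to $O(1/n)$ per period, apart from rarely visited states. One choice of degree gives a lower bound for all policies. Another, differing by a bounded amount, gives an upper bound for the Hermite policy.

Write $L=\log T$ and $n_-=\lceil L^{12/\alpha}\rceil$, and take $T$ large. Let $D(u,x)=\phi(u)-\phi(x)-\phi'(x)(u-x)$. Assumption 2 gives $D(u,x)\asymp(u-x)^2$ for $u,x\in[-p,1-p]$.

Put $x=X_n/n$. Since $\phi'$ is Lipschitz, for $n\ge2$,

$$\phi(u_n)+(n-1)\,\mathbb E\Big[\phi\Big(\frac{X_{n-1}}{n-1}\Big)\Big|\mathcal F_n\Big]-n\phi(x)=D(u_n,x)+O(1/n).$$

Also $u_1=X_1$. Telescoping and using Lemma 3, the regret of any policy is

$$\sigma^2\sum_{n\le T}\frac{\mathbb E\,\mathcal C_n}n+O(L),\qquad \mathcal C_n=\frac n{\sigma^2}\Big(D(u_n,X_n/n)+\sum_{p'}g_{p'}\,\partial\mathcal R_n[\mathbf 1_{[0,p')}]\Big)\ge0.\tag{13}$$

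### E.2. Helper Lemmas

We use the classical expansion of the largest Hermite zero (DLMF, §18.16(v), rescaled to our normalization):

$$\xi_m=2\sqrt m-\mathfrak a\,m^{-1/6}+O(m^{-1/2}).$$

It implies $\xi_{m+1}-\xi_m=O(m^{-1/2})$. For fixed $K$, it also implies

$$m_n(\pm K)=\tfrac14\log n+\mathfrak a\big(\tfrac14\log n\big)^{1/3}-\tfrac12\log\log n+O(1).\tag{14}$$

Consequently, for $c\,L\le x\le T$,

$$\sum_{n_-<n\le x}\frac{m_n(\pm K)}{2n}=\Upsilon(x)+O(L).\tag{15}$$

The effective horizon $T_\star$ lies in this range.

Define odd functions by the following formulas for $z\ge0$:

$$\kappa_m(z)=z-w_m(z),\qquad \chi_m(z)=m\,e^{-z^2/2}\int_0^{\min(z,\xi_m)}e^{t^2/2}dt,\qquad \lambda_m=\kappa_m-\chi_m.$$

The potential is $P_m(z)=a(z)\int_0^z\lambda_m$. Note that $P_1=0$. Put

$$\Pi_n^m=n\,\mathbb E[P_m(Z_{n-1})-P_m(Z_n)\mid\mathcal F_n]+\tfrac m2\,a(Z_n).$$

**Lemma 4 (The potential).** *The following hold uniformly in $m\ge1$.*

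*(a) For $z\ge0$, we have $0\le\kappa_m(z)\le\min(z,\xi_m)$ and $z\kappa_m(z)\le Cm$.*

*(b) $\lambda_m'=1-m+z(w_m+\chi_m)-w_m^2$. Also $|\lambda_m|+|\lambda_m'|\le Cm$, and $|z\lambda_m'|+|\lambda_m''|\le Cm^{3/2}$ almost everywhere.*

*(c) $P_{m+1}(z)-P_m(z)=a(z)\big(\big|\log\frac{1+|z|}{\sqrt m}\big|-\frac12\log m\big)+O(1)$ for all $z$.*

By (a), the Hermite threshold lies between the gap and $b_n/n$. So the policy is feasible and full.

**Lemma 5 (One-period inequalities).** *Fix $K$ large enough. For all large $T$ and $n_-<n\le T$:*

*(a) Under any policy, if $1\le m\le m_n(-K)$, then $\mathcal C_n\ge\Pi_n^m-C-CL\,\mathbf 1\{|Z_n|\le1\}$.*

*(b) Under the Hermite policy, if $m=m_n(K)$, then*

$$\mathcal C_n\le\Pi_n^m+C+CL\,\mathbf 1\{|Z_n|\le1\text{ or }|b_n/n-B/T|\ge\eta\}.$$

*Moreover, the Hermite policy has $\mathcal C_n\le C\log(2n)$ for every $n\ge1$.*

**Lemma 6 (The surplus stays on one side).** *Suppose a policy has regret $O(L^2)$. For $n_-\le n\le T$ and $1\le t\le\sqrt{\log n}$,*

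$$\mathbb P(\pm Z_n>t)=\Phi(\pm Z_T)+O\Big(t\sqrt{n/T}+\frac{L^2}{\sqrt n\,\bar\Phi(t+1)}\Big).$$

The three lemmas are proved in Section E.4.

### E.3. Formal Proof

By (13) and Lemma 5, the Hermite policy has regret $O(L^2)$, and hence so does the optimal policy. Put $\vartheta_n=\sqrt{n/T}+1/L$, so that $\sum_{n\le T}\vartheta_n/n=O(1)$.

For $t\le\frac12\sqrt{\log n}$, the last error in Lemma 6 is $O(L^2n^{-1/4})=O(1/L)$. So for $n\ge n_-$, both policies satisfy

$$\mathbb Ea(Z_n)=\bar a+O(\vartheta_n),\qquad \mathbb P(|Z_n|\le1)\le C\vartheta_n,\qquad \mathbb P\big(|Z_n|\le\tfrac12\sqrt{\log n}\big)\le C\sqrt L\,\vartheta_n.\tag{16}$$

**Step 1: Telescoping.** For the upper bound, take the Hermite policy and $m_n=m_n(K)$. For the lower bound, take the optimal policy and $m_n=m_{\min(n,\lfloor T_\star\rfloor)}(-K)$. In the latter case we may assume $T_\star\ge n_-+1$, since otherwise $\Upsilon(T_\star)=O(L)$. Both sequences are nondecreasing on $(n_-,T]$ and at most $L$.

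For $1\le j<m_T$, define $t_j$ by $\{n\in(n_-,T]:m_n>j\}=(t_j,T]$. By (14), $\log t_j\ge cj$, and each dyadic interval contains $O(1)$ of the $t_j$ that exceed $n_-$. Hence $\sum_j\vartheta_{t_j}=O(1)$.

Let $\Lambda(z)=|\log((1+|z|)/\sqrt L)|$. By Lemma 4(c),

$$P_{j+1}(z)-P_j(z)=G(z)+O(1+\log(L/j)),\qquad G(z)=a(z)\big(\Lambda(z)-\tfrac12\log L\big).$$

These errors sum to $O(L)$ over $j\le L$. Write $P_{m_n}=\sum_{j<m_n}(P_{j+1}-P_j)$ and telescope in $n$ for each $j$. This gives

$$\sum_{n>n_-}\frac{\mathbb E\Pi_n^{m_n}}n=\sum_j\Big\{\sum_{n>t_j}\frac{\mathbb Ea(Z_n)}{2n}+\mathbb EG(Z_{t_j})-G(Z_T)\Big\}+O(L).$$

We simplify the three terms in braces.

- By (16), the inner sum is $\frac{\bar a}2\log(T/t_j)+O(1)$.
- Also by (16), $\mathbb EG(Z_{t_j})=\mathbb E[a(Z_{t_j})\Lambda(Z_{t_j})]-\frac{\bar a}2\log L+O(\vartheta_{t_j}\log L)$.
- We have $|\Lambda(z)-\frac12\log L|\le\log(1+|z|)$ and $|a(Z_T)-\bar a|\le C\bar\Phi(|Z_T|)$. Hence $G(Z_T)=\bar a(\Lambda(Z_T)-\frac12\log L)+O(1)$.

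Since $\log T_\star=L-2\Lambda(Z_T)$, we obtain

$$\sum_{n>n_-}\frac{\mathbb E\Pi_n^{m_n}}n=\sum_j\Big\{\frac{\bar a}2\log\frac{T_\star}{t_j}+\mathbb E[a(Z_{t_j})\Lambda(Z_{t_j})]\Big\}+O(L).\tag{17}$$

Exactly $m_n-1$ indices $j$ have $t_j<n$. So (15) gives

$$\frac12\sum_j\log^+\frac{T_\star}{t_j}=\Upsilon(T_\star)+O(L).\tag{18}$$

**Step 2: Lower bound.** Here every $t_j$ is at most $T_\star$, and $\Lambda\ge0$. So (17) is at least $\bar a\Upsilon(T_\star)-O(L)$. By (16), the errors in Lemma 5(a), weighted by $1/n$, have expected sum $O(L)$. The lower bound follows from (13).

**Step 3: Upper bound.** By Lemma 4(a), the Hermite policy has $|r_n-b_n/n|\le C\sqrt{L/n}$. Summing the identity

$$\frac{b_{n-1}}{n-1}-\frac{b_n}n=\frac{b_n/n-r_n-\epsilon_n}{n-1}$$

gives $\mathbb E|b_n/n-B/T|\le C\sqrt{L/n}$. With (16) and Markov's inequality, this shows that the errors in Lemma 5(b) contribute $O(L)$. The periods $n\le n_-$ contribute $O(\log^2L)$.

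It remains to bound the $\Lambda$ terms in (17). Let $W_n=Z_n-Z_T\sqrt{n/T}$. The bound just proved says that $\mathbb E|W_n|\le C\sqrt L$. Since $T_\star\le T/\zeta$,

$$\frac{1+|Z_n|}{\sqrt L}\le\sqrt{\frac n{T_\star}}+\frac{1+|W_n|}{\sqrt L}.$$

Bounding the positive and negative parts of the logarithm separately,

$$\Lambda(Z_n)\le\frac12\log^+\frac n{T_\star}+C+\frac{|W_n|}{\sqrt L}+\frac12\log\frac{4L}{\log n}+(\log L)\,\mathbf 1\big\{|Z_n|\le\tfrac12\sqrt{\log n}\big\}.$$

Multiply by $a(Z_n)$, take expectations, and sum over $n=t_j$. Use (16), together with $\log t_j\ge cj$ and $\sum_j\vartheta_{t_j}=O(1)$. The result is

$$\sum_j\mathbb E[a(Z_{t_j})\Lambda(Z_{t_j})]\le\frac{\bar a}2\sum_j\log^+\frac{t_j}{T_\star}+O(L).$$

By (18), the expression (17) is therefore at most $\bar a\Upsilon(T_\star)+O(L)$. The upper bound follows from (13). $\square$

### E.4. Proofs of the Helper Lemmas

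*Proof of Lemma 4.* Parts (a) and (b) are trivial for $m=1$, so take $m\ge2$ there and drop the subscript.

(a) On $[0,\xi]$ we have $\kappa=z$. For $z>\xi$, the identities $H_m'=mH_{m-1}$ and $H_m=zH_{m-1}-H_{m-1}'$ give

$$w'+zw-w^2=m,\qquad \kappa=\frac{H_{m-1}'}{H_{m-1}}=\sum_i\frac1{z-z_i}.$$

Here the $z_i<\xi$ are the zeros of $H_{m-1}$. Thus $\kappa$ is positive and decreases from $\kappa(\xi)=\xi$. It also satisfies $|\kappa'|\le\kappa^2$ and $|\kappa''|\le2\kappa^3$. The equation for $w$ reads $w\kappa-\kappa'=m-1$. So $z\kappa=w\kappa+\kappa^2\le Cm$.

(b) Add the two equations

$$w'+zw-w^2=m\mathbf 1\{|z|>\xi\},\qquad \chi'+z\chi=m\mathbf 1\{|z|<\xi\}.$$

This gives the formula for $\lambda'$. In particular, $\lambda'$ is continuous and locally Lipschitz.

Let $\psi(z)=e^{-z^2/2}\int_0^ze^{t^2/2}dt$. Then $\psi'=1-z\psi$, and $\psi(z)=1/z+O(z^{-3})$ as $z\to\infty$. So $\psi,\psi',\psi''$ are bounded. On $[0,\xi]$ we have $\chi=m\psi$. For $z\ge\xi$ we have $\chi(z)=\chi(\xi)e^{(\xi^2-z^2)/2}$, where $\chi(\xi)\asymp\sqrt m$. These formulas and the estimates for $\kappa$ give the stated bounds.

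(c) By symmetry take $z\ge0$. The difference $\kappa_{m+1}-\kappa_m$ vanishes on $[0,\xi_m]$. On $[\xi_m,\xi_{m+1}]$ it equals $w_m$, which is at most $w_m(\xi_{m+1})=m/\xi_{m+1}$. Its integral over that interval is therefore $O(1)$. Beyond $\xi_{m+1}$ it equals $(\log w_m)'$, and there $m/\xi_{m+1}^2\le w_m(z)/z\le1$. Hence

$$\int_0^z(\kappa_{m+1}-\kappa_m)=\log^+(z/\sqrt m)+O(1).$$

Next, $\int_0^z\chi_m=m\int_0^{\min(z,\xi_m)}\psi+O(1)$. Also $m\int_{\xi_m}^{\xi_{m+1}}\psi=O(1)$ and $\int_0^t\psi=\log(1+t)+O(1)$. Hence

$$\int_0^z(\chi_{m+1}-\chi_m)=\log\big(1+\min(z,\sqrt m)\big)+O(1).$$

Subtracting the two displays proves (c). $\square$

*Proof of Lemma 5.* Write $z=Z_n$, $x=X_n/n$, $\hat w=\sqrt n\,u_n/\sigma$, $k=z-\hat w$ and $a=a(z)$. By symmetry take $z\ge0$. Both $z$ and $\hat w$ are $O(\sqrt n)$.

*The drift of the potential.* The increment $\Delta=Z_{n-1}-z$ is

$$\Delta=z\Big(\sqrt{\tfrac n{n-1}}-1\Big)-\frac{\mathbf 1\{U_n<r_n\}-p}{\sigma\sqrt{n-1}}.$$

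So $|\Delta|\le Cn^{-1/2}$, and conditionally on $\mathcal F_n$,

$$n\,\mathbb E\Delta=z/2-\hat w+O(n^{-1/2}),\qquad n\,\mathbb E\Delta^2=1+O\big((1+z+|k|)n^{-1/2}\big).\tag{19}$$

The formula in Lemma 4(b) gives the exact identity

$$(z/2-\hat w)\lambda+\tfrac12\lambda'=k\kappa-\tfrac12\kappa^2+\hat w\chi+\tfrac12(1-m).$$

Apply Taylor's formula, the bounds in Lemma 4(b), and $n\ge L^{12}$. We get

$$\Pi_n^m=a\big(k\kappa-\tfrac12\kappa^2\big)+a\hat w\chi+O\big(1+|k|/L+L\,\mathbf 1\{z\le1\}\big).\tag{20}$$

The last error accounts for the jump of $P_m''$ at zero. We compare the two main terms of (20) with the two parts of $\mathcal C_n$.

*The cost within clusters.* Let $u^*=\sigma w(z)/\sqrt n\in[0,x]$. Suppose first that $z\le L$ and $|k|\le L$. Since $n(L/\sqrt n)^{2+\alpha}\le1$, Assumption 2 gives

$$\frac n{\sigma^2}D(u^*,x)=\frac a2\kappa^2+O(1),\qquad \frac n{\sigma^2}\big(\phi'(u^*)-\phi'(x)\big)(u_n-u^*)=a\kappa(k-\kappa)+O(1).\tag{21}$$

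The convex function $D(\cdot,x)$ lies above its tangent at $u^*$. Hence $nD(u_n,x)/\sigma^2\ge a(k\kappa-\kappa^2/2)-C$.

In the remaining cases, Lemma 4(a) shows that either $\kappa\le C$, or $|k|>L$ and $\kappa\le C\sqrt L$. Then $nD(u_n,x)/\sigma^2\ge ck^2$ dominates $a|k|\kappa+C|k|/L$ up to an additive constant.

The first equation in (21) also holds for $z>L$, because both sides are then $O(1)$.

*The cost of the focal gap.* For $\hat w\ge0$, the focal gap contributes $\hat w\Gamma$ to $\mathcal C_n$, where

$$\Gamma=\frac{g\sqrt n}{\sigma}\,\mathbb P(N_{n-1}\ge b_n\mid\mathcal F_n).$$

By (4), $\Gamma\asymp\sqrt n\,e^{-z^2/2}/(1+z)$ for $z\le2\sqrt{\log n}$. For $m=m_n(\pm K)$ and large $T$,

$$\chi(z)\le\chi(\xi)\,e^{(\xi^2-z^2)/2}\asymp e^{\pm K/2}\sqrt{n/\log n}\;e^{-z^2/2}.$$

The first relation is an equality for $z\ge\xi$, and the implied constants do not depend on $K$. Note also that $\chi_m(z)$ is nondecreasing in $m$. For $z>2\sqrt{\log n}$, both $\hat w\Gamma$ and $\hat w\chi$ are $O(1)$.

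For (a), take $K$ large enough that $a\chi\le\Gamma$ on $[0,2\sqrt{\log n}]$ for all $m\le m_n(-K)$. The focal gap then contributes at least $a\hat w\chi-C$. For $\hat w<0$ this is trivially true. Together with (20) and the bounds on $D$, this proves (a).

For (b), take $K$ large enough that $\Gamma\le a\chi$ on $[\xi,2\sqrt{\log n}]$. This is possible because $\xi\sim\sqrt{\log n}$.

First we prove $\mathcal C_n\le C\log(2n)$. The $D$ term is $O(\xi^2)$ by Lemma 4(a). A gap farther than $\eta$ from $b_n/n$ contributes $O(1)$ by (4), because $r_n$ and $b_n/n$ lie on the same side of it. A nearer gap contributes at most $C\sqrt n\,e^{-\xi^2/2}+C=O(\log n)$, again by (4). Bounded $n$ is covered by the constant.

Now consider three cases.

- If $b_n/n$ is within $\eta$ of the focal gap, then $\hat w=w$ and $k=\kappa$. The inequality follows from (20), (21) and the choice of $K$.
- If $b_n/n$ is within $\eta$ of no gap, then $k=0$ and $\kappa\le C$. So $\mathcal C_n\le C$ and $\Pi_n^m\ge-C$.
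- If $b_n/n$ is within $\eta$ of another gap, then $|b_n/n-B/T|\ge\eta$. Here $\mathcal C_n\le CL$, and (20) gives $\Pi_n^m\ge-CL$.

This proves (b). $\square$

*Proof of Lemma 6.* Consider the event $\{Z_n\le t,\ S_n\ge2t\sigma\sqrt n\}$. On it, (3) gives $A\ge\sigma\sqrt n$. By (4), we also have $A'\ge\sigma\sqrt n$ with conditional probability at least $\bar\Phi(t+1)/2$. Lemma 3(b) therefore bounds the probability of the event by $CL^2/(\sqrt n\,\bar\Phi(t+1))$.

The variable $S_n$ is an affine function of a $\mathrm{Binomial}(T-n,p)$ variable, and its mean is $X_T$. For $n\le T/2$, the Berry–Esseen theorem gives

$$\mathbb P(S_n\ge2t\sigma\sqrt n)=\Phi(Z_T)+O(t\sqrt{n/T}).$$

For $n>T/2$ this is trivial. So $\mathbb P(Z_n>t)$ is at least $\Phi(Z_T)$ minus the stated error. The same argument applies to $\mathbb P(Z_n<-t)$. The two probabilities sum to at most one, so the matching upper bounds follow. $\square$

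## F. Proof of Proposition 1

By Theorem 3, $\mathrm{Regret}(B,T)\sim\sigma^2\bar aL^2/16$. We may assume that $\pi$ has regret $O(L^2)$, since otherwise there is nothing to prove. Fix $\epsilon\in(0,1)$, put $t_n^2=(1-\epsilon)\log n$, and consider the periods $T^\epsilon<n\le T$.

Let $\iota_n=\mathbf 1\{r_n=p\}$ and $P(z)=\frac12a(z)\log(1+z^2)$. In (19) we now have $\hat w=(1-\iota_n)Z_n$. Since $|P''(z)|\le C/(1+z^2)$,

$$n\,\mathbb E[P(Z_{n-1})-P(Z_n)\mid\mathcal F_n]=a(Z_n)\big(\iota_n-\tfrac12\big)+O\Big(\frac1{1+Z_n^2}+\frac1{\sqrt n}\Big).$$

The function $D(0,x)$ increases with $|x|$ on each side of zero. So Assumption 2 gives

$$\mathcal C_n\ge\tfrac12a(Z_n)\,t_n^2\,\iota_n\mathbf 1\{|Z_n|>t_n\}-C.$$

By Lemma 6, $\mathbb P(|Z_n|\le t_n)=o(1)$ and $\mathbb Ea(Z_n)=\bar a+o(1)$, uniformly for $T^\epsilon<n\le T/L^2$. In this range,

$$\frac{\mathbb E\,\mathcal C_n}n\ge\frac{t_n^2}2\Big(\frac{\bar a-o(1)}{2n}+\mathbb E[P(Z_{n-1})-P(Z_n)]\Big).$$

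For $n>T/L^2$ the same holds with $O(1)$ in place of $o(1)$, at a total cost of $O(L\log L)$.

Since $P\ge0$ and $t_n$ is increasing, summation by parts shows that the terms involving $P$ total at least $-t_T^2P(Z_T)=-O(L)$. By (13),

$$\mathrm{Regret}(B,T;\pi)\ge(1-\epsilon)(1-\epsilon^2)\,\frac{\sigma^2\bar a}8L^2-o(L^2).$$

Letting $\epsilon\downarrow0$ completes the proof. $\square$
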